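# Minimax Optimal Crowdsourcing with Unknown Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study crowdsourcing when the workers are split into unknown coalitions whose members may coordinate in any way. No worker needs to be independent of all the others. We show that the joint law of the truth and the answers is identifiable, up to renaming the labels, if the reliable workers outside any coalition outnumber the largest coalition. This threshold is sharp. When all workers are reliable, it says that no coalition holds half of the crowd. Up to this threshold, collusion does not change the minimax rate: for any fixed number of labels, we give a streaming, polynomial-time algorithm without EM that matches a lower bound for independent workers. We also show that the best aggregation rule in any VC class can be learned without a single true label.

## 1 Introduction

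A crowdsourcing platform rarely knows the correct answers to its tasks, so it judges workers by how often they agree. This is sound when workers err independently. Bonald and Combes (2017) showed that, for binary labels, three informative workers are then enough, and that their triangular estimator (TE) attains the minimax rate. They asked whether a streaming algorithm without expectation-maximization (EM) can be minimax optimal for more than two labels.

Independence is a more serious restriction than the number of labels. Workers copy each other, one person may run many accounts, and automatic annotators share training data. Agreement is then weak evidence of accuracy. Removing the dependent groups first is not a general remedy, because a group can look independent in all low-order statistics.

We let the crowd consist of unknown coalitions, independent of each other given the truth and arbitrary otherwise. Our contributions are the following.

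(i) We find a sharp threshold for identifiability. Without collusion, it reduces to the three-worker condition. Within the threshold, the whole joint law of the truth and the answers is a Lipschitz function of the observed law, with a constant independent of the number of workers and of the coalition sizes (Theorem 1).

(ii) We determine the minimax rate for estimating the workers' confusion tables, for any fixed number of labels. It is the rate for independent workers, and a streaming polynomial-time algorithm without EM attains it (Theorems 2 and 3). This answers the question above in a much larger model. For binary symmetric workers, we recover the faster rate of TE (Theorem 4).

(iii) We show that, for fixed accuracy and model parameters, the best aggregation rule in a class of VC dimension $d$ can be learned from order $n+d$ tasks, where $n$ is the number of workers (Theorem 5).

None of our procedures needs to find the coalitions.

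## 2 Related Work

The model with independent workers is due to Dawid and Skene (1979). Its identifiability follows from the theorem of Kruskal (1977); see Allman, Matias and Rhodes (2009). Zhang et al. (2014) estimate it for any number of labels by a spectral method followed by EM.

Dependence of known form can be handled by similar means. Fu et al. (2020) use triplets in a known dependency graph. Steinhardt and Liang (2016) estimate risks without labels from three known independent views, for losses that decompose over the views.

Unknown dependence has mostly been treated by restricting its form: one hidden binary variable per group (Jaffe et al., 2016), sparse graphical models (Varma et al., 2019), pairwise collusion (Song et al., 2021), or Ising models (Balasubramanian et al., 2026).

Two works are closest to ours. Kleindessner and Awasthi (2018) obtain consistent estimates for binary labels when almost half of the workers collude arbitrarily and the others are independent; see also Ma and Olshevsky (2020). In our terms, all their coalitions but one are singletons. Bowers and Culpepper (2022) consider general unknown blocks, prove generic identifiability, and fit the model by MCMC. A generic result leaves out a null set of parameters, which colluding workers are free to choose. Our guarantees hold for every behavior of the coalitions and for finite samples.

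Section 3 defines the model and Section 4 treats identifiability. Sections 5 and 6 give the lower bound and the algorithm, and Section 7 turns to prediction. The longer proofs are outlined in the text and given in full in the appendices.

## 3 Model

There are $n\ge3$ workers and $K\ge2$ labels. A *model* $P$ is a law of $(G,Y_1,\dots,Y_n)$ on $[K]^{n+1}$, where $G$ is the truth and $Y_i$ is the answer that worker $i$ would give. Each worker responds with a known probability $\alpha\in(0,1]$, independently of everything else. We observe $X_i=Y_i$ if she responds and $X_i=0$ otherwise. The data are $t$ independent copies of $X$.

Let $p_k=P(G=k)$ and $D_p=\operatorname{diag}(p)$. The confusion matrix of worker $i$ is $M_i(y,k)=P(Y_i=y\mid G=k)$. Her *confusion table* $J_i=M_iD_p$ is the joint law of $(Y_i,G)$. Her *reliability* is
$$r_i=1/\|M_i^{-1}\|,$$
where $\|\cdot\|$ is the largest $\ell_1$ norm of a column, and $r_i=0$ if $M_i$ is singular. For $a\in(0,1]$, let $I_a=\{i:r_i\ge a\}$.

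In the *one-coin* case, the labels are $\pm1$, $G$ is uniform, and $P(Y_i=G\mid G)=(1+\theta_i)/2$. Then $r_i=|\theta_i|$.

A partition $\Pi$ of $[n]$ is a *coalition structure* for $P$ if the vectors $Y_B$, $B\in\Pi$, are independent given $G$. A set is *separated* by a partition if its elements lie in distinct blocks. When no partition is named, we mean $\Pi$.

Let $T_A$ be the law of $Y_A$, and let $\Lambda_p=\sum_kp_ke_k^{\otimes3}$. Separated pairs and triples satisfy
$$T_{ij}=M_iD_pM_j^\top,\qquad T_{ijk}=(M_i\otimes M_j\otimes M_k)\Lambda_p.\tag{1}$$

**Notation.** Fix a lower bound $\rho\in(0,1/K]$ on the class probabilities. We write $O(x)$ for a number or array whose entries are at most $\rho^{-c}x$ in absolute value, with $c$ universal. Since $2\le K\le1/\rho$, this absorbs constants and powers of $K$. A number is *small* if it is at most $\rho^c$ for a large enough universal $c$. The sum of the absolute entries of an array is $|\cdot|_1$.

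## 4 Identifiability

Renaming the values of $G$ does not change the law of $X$, so we work up to one global permutation of the labels. Some restriction on the coalitions is also needed. For $a\le1/8$, let
$$M=4a\,\mathrm{Id}+(1-4a)\mathbf 1\mathbf 1^\top/K,\qquad\text{so that}\qquad\|M^{-1}\|\le\frac1{2a}.\tag{2}$$
Take $G$ uniform and two coalitions of $g$ workers, each giving one common answer. All other workers guess independently and uniformly. Suppose the first coalition reports $G$ and the second has confusion matrix $M$. Since $M$ is symmetric, exchanging their roles leaves the law of $X$ unchanged. No procedure can tell which coalition is perfect, even if it knows $\Pi$.

Let $\mathcal P_a$ be the set of models with $\min_kp_k\ge\rho$ for which some coalition structure $\Pi$ and some integer $g$ satisfy
$$|B|\le g<|I_a\setminus B|\qquad\text{for every }B\in\Pi.\tag{3}$$
Neither $\Pi$ nor $g$ is known. The example shows, for every $g$, that the strict inequality cannot be relaxed. Condition (3) covers:

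- independent workers, three of whom are reliable;
- one arbitrary coalition of $g$ workers, together with $g+2$ reliable independent workers;
- any crowd of reliable workers in which every coalition has fewer than $n/2$ members.

**Theorem 1 (Identifiability and stability).** *For any $P,Q\in\mathcal P_a$, there is a permutation $\sigma$ of $[K]$ such that*
$$\sum_{k,x}\big|P(G=k,X=x)-Q(G=\sigma(k),X=x)\big|=O\Big(\frac1{\alpha^3a^3}\sum_x\big|P(X=x)-Q(X=x)\big|\Big).$$
*In particular, the law of $X$ determines that of $(G,Y)$ up to renaming the labels.*

**Outline of proof.** Two competing models have three workers that both regard as independent. This follows from the next lemma, with one exceptional case treated in Appendix A.

**Lemma 1.** *Let $\Pi,\Pi'$ be partitions of a nonempty set $I$ that cannot be covered by one or two blocks of $\Pi\cup\Pi'$. Then some triple is separated by both partitions. Every other element forms, with some member of this triple, a pair separated by both.*

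*Proof.* Form the bipartite multigraph whose vertices are the blocks of $\Pi$ and of $\Pi'$, with one edge for each element of $I$. It has no vertex cover of size two, so König's theorem gives a matching of size three. Any other edge meets at most two edges of the matching. ∎

The next lemma, a quantitative form of Kruskal's theorem, forces the two models to agree on this triple. It assumes no bound on the matrices, which keeps the power of $a$ optimal.

**Lemma 2.** *Let $p,q$ be probability vectors with entries at least $\rho/2$, let $N_1,N_2,N_3$ be real $K\times K$ matrices, and let $\kappa$ be small.*

*(i) If all columns of the $N_s$ sum to one and $(N_1\otimes N_2\otimes N_3)\Lambda_p=\Lambda_q+O(\kappa)$, then some permutation matrix $\sigma$ satisfies $q=\sigma p+O(\kappa)$ and $N_s=\sigma+O(\kappa)$ for $s=1,2,3$.*

*(ii) If $q=\sigma p+O(\kappa)$ and $N_1=\sigma+O(\kappa)$ for a permutation matrix $\sigma$, and $N_2D_pN_1^\top=D_q+O(\kappa)$, then $N_2=\sigma+O(\kappa)$.*

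Finally, we arrange the crowd in a $3\times3$ grid whose rows are independent under $P$ and whose columns are independent under $Q$, given $G$. We use the triple to show that the nine cells are nearly independent, with nearly the same laws, under both models. The number of steps does not depend on $n$.

A sharp threshold also exists when the confusion matrices may be singular.

**Proposition 1.** *Consider the models with positive class probabilities in which, for some $g$, all coalitions have size at most $g$ and more than $(2K-2)g$ workers have a confusion matrix with distinct columns. In this class, the law of $X$ determines that of $(G,Y)$ up to renaming the labels. For every $g$, this fails with exactly $(2K-2)g$ such workers.*

For $g=1$, this is the known threshold $2K-1$ (Teicher, 1963; Tahmasebi et al., 2018).

## 5 Lower bound on the minimax error

We measure the error of an estimator by
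$$\operatorname{err}(\hat J)=\min_\sigma\max_i|\hat J_i-J_i\sigma|_1,$$
where $\sigma$ ranges over permutation matrices.

**Theorem 2 (Minimax error).** *Let $\rho\le1/(2K)$, $a\le1/8$, $\epsilon\le1/(8K^2)$ and $\delta<1/4$. If*
$$t\le\frac{2^{-19}}{K^3\alpha^3a^6\epsilon^2}\ln\frac1{4\delta},$$
*then every estimator satisfies $\mathbb P(\operatorname{err}(\hat J)>\epsilon)\ge\delta$ under some model of $\mathcal P_a$ with independent workers.*

**Outline of proof.** We build two models with three reliable workers. Their class probabilities differ by order $\epsilon$, their pair tables coincide, and their triple tables differ by order $a^3\epsilon$. Only tasks answered by all three workers help to distinguish them.

The same pair shows that the power $a^{-3}$ in Theorem 1 is optimal. Replacing two of the three workers by $g$ exact copies each shows that, for $\alpha=1$, the bound also holds for every coalition size $g<n/2$, even with $\Pi$ known.

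**Relation with prior work.** For independent one-coin workers with $a\le1/2$ and $\epsilon<\min(a,1/4)$, Bonald and Combes prove a lower bound of order
$$T_1=\frac{\ln(1/(4\delta))}{\alpha^2a^4\epsilon^2}.$$
When the sign of $\theta$ is fixed by the assumption $\sum_i\theta_i\ge b$, with $b\in(0,1)$, they prove a second bound of order
$$T_2=\frac{(n-4)\ln(1/(4\delta))}{\alpha^2a^2b^2}.$$
Their hard instances belong to $\mathcal P_a$. Theorem 2 shows that general confusion tables cost a further factor $1/(\alpha a^2)$ over $T_1$.

## 6 Certified triangular estimation

Our algorithm, Certified Triangular Estimation (CTE), builds a candidate solution from every triple of workers and then tests the candidates against the whole crowd.

**A test for triples.** Pair tables do not identify general confusion matrices, so a candidate must also be checked on triples. We would like to know whether it fits all triples separated by some partition. For partitions into three nonempty blocks, this is the NP-complete no-rainbow problem (Zhuk, 2021). The following weaker test is enough.

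Let $\mathcal T$ be a family of triples of a nonempty set $I$, and let $g\ge1$. For distinct $j,l\in I$, let $\Gamma_{jl}$ be the graph on $I\setminus\{j,l\}$ that joins $x$ and $y$ when both $\{x,y,j\}$ and $\{x,y,l\}$ belong to $\mathcal T$.

*Mark* a triple if it belongs to $\mathcal T$, or if it can be written $\{x,j,l\}$ with $x$ in a component of $\Gamma_{jl}$ of size greater than $g$. Let $\Gamma$ be the graph on $I$ that joins two elements when they lie in a common unmarked triple. We *accept $\mathcal T$ at level $g$* if $\Gamma$ is disconnected.

**Lemma 3.** *(i) Suppose a partition of $I$ satisfies $|B|\le g<|I\setminus B|$ for every block $B$, and $\mathcal T$ contains all the triples it separates. Then $\mathcal T$ is accepted.*

*(ii) If $\mathcal T$ is accepted, then every partition of $I$ into at least three blocks of size at most $g$ separates some triple of $\mathcal T$.*

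*Proof.* (i) Triples meeting three blocks are marked. Let $j,l\in B$ and $x\notin B$. The set $I\setminus B$ has more than $g$ elements, so it meets at least two blocks. Any two of its elements in different blocks are adjacent in $\Gamma_{jl}$. It is therefore connected, and $\{x,j,l\}$ is marked. Thus every unmarked triple lies inside a block, and $\Gamma$ is disconnected.

(ii) Suppose such a partition separates no triple of $\mathcal T$, and let it separate $\{x,j,l\}$. A neighbor of $x$ in $\Gamma_{jl}$ shares a block with $x$ or $j$, and also with $x$ or $l$. It therefore shares a block with $x$. By induction, the component of $x$ stays in that block and has size at most $g$. Hence no separated triple is marked. There are at least three blocks, so any two elements of different blocks are adjacent in $\Gamma$, and $\Gamma$ is connected. ∎

**CTE algorithm.** The inputs are $a,\rho,\epsilon,\delta$. Set
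$$\kappa=\rho^{c_0}\epsilon,\qquad\kappa_1=\rho^{-c_1}\kappa,\qquad\kappa_2=\rho^{-c_2}\kappa,$$
with universal constants chosen in Appendix C. For $|A|\le3$, let $\hat T_A$ be the empirical law of $X_A$ over the tasks answered by all of $A$.

A *decoder* is a $K\times K$ matrix $W$ whose columns sum to one, with $\|W\|\le20/(\rho^3a)$. It serves as a guess for some $M_i^{-1}$.

*Step 1: triangles.* Draw $\lceil\log_2(2/\delta)\rceil$ independent uniform vectors $\xi\in[-1,1]^K$. For each $\xi$ and each ordered triple $(u,v,w)$, form
$$Z=\Big(\sum_y\xi_y\hat T_{uvw}(\cdot,\cdot,y)\Big)\hat T_{uv}^{-1}.$$
Let the columns of $V$ be the eigenvectors of $Z$, each scaled to sum to one. Set
$$\tilde W_u=V^{-1},\qquad q=\tilde W_u\hat T_u,\qquad\tilde W_s=D_q(\hat T_{su}\tilde W_u^\top)^{-1}\quad(s=v,w).$$
Discard this candidate if the eigenvalues are not real and distinct, if an operation is undefined, or if $\min_kq_k<\rho/2$.

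*Step 2: extension.* For each worker $i$, search by linear programming for a decoder $W_i$ such that
$$|W_i\hat T_{is}\tilde W_s^\top-D_q|_1\le\kappa_1$$
for two distinct $s\in\{u,v,w\}\setminus\{i\}$. Let $I$ be the set of workers for which one exists, and discard the candidate if $I$ is empty. For $i\in I$ and $z\ne i$, set $\hat J_z^i=\hat T_{zi}W_i^\top$.

*Step 3: certification.* Call a pair or a triple of $I$ *good* if, respectively,
$$|W_i\hat T_{ij}W_j^\top-D_q|_1\le\kappa_2,\qquad|(W_i\otimes W_j\otimes W_k)\hat T_{ijk}-\Lambda_q|_1\le\kappa_2.$$
The candidate is *certified at level $g\in[n]$* if it passes four tests.

- (a) In the graph on $I$ formed by the pairs that are not good, every component $B$ satisfies $|B|\le g<|I\setminus B|$.
- (b) The family of good triples is accepted at level $g$.
- (c) For each $z\notin I$, consider the good pairs $\{i,j\}$ for which the $K$-th singular value of the $K\times2K$ matrix $[\hat J_z^i\ \hat J_z^j]$ is at most $\rho^2a/5$. Their graph has a component of size greater than $g$.
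- (d) For each worker $z$, there is $i_z\in I\setminus\{z\}$ such that $|\hat J_z^i-\hat J_z^{i_z}|_1\le\kappa_2$ for more than $g$ workers $i\in I\setminus\{z\}$.

*Step 4: output.* Take a candidate certified at the highest level, and return $\hat J_z=\hat J_z^{i_z}$ for every $z$. If none is certified, return any value.

**Complexity.** CTE reads the tasks once and keeps of order $n^3K^3$ counters. Computing an estimate from the counters takes time polynomial in $n$, $K$ and $\ln(1/\delta)$, counting an eigendecomposition or a linear program of size $\operatorname{poly}(K)$ as a polynomial-time operation.

**Minimax optimality.**

**Theorem 3.** *There is a universal constant $c$ such that, for all $P\in\mathcal P_a$ and $\epsilon,\delta\in(0,1)$, CTE satisfies $\mathbb P(\operatorname{err}(\hat J)>\epsilon)\le\delta$ whenever*
$$t\ge\frac{\rho^{-c}}{\alpha^3a^6\epsilon^2}\ln\frac n\delta.$$

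The bound does not involve the coalition sizes. It matches Theorem 2 in $\alpha,a,\epsilon,\delta$, up to the additive term $\ln n$ and a factor depending only on $\rho$.

**Outline of proof.** A separated triple of reliable workers gives a correct candidate, certified at the true level. The selected level therefore bounds the size of every coalition. Test (c) forces the selected set $I$ to meet three coalitions. Test (b) then provides a good separated triple, whose decoders are correct by Lemma 2. Test (a) and Lemma 1 extend correctness to all of $I$, and test (d) extends it to the output.

**One-coin workers.** Here pairs are enough. Let $\hat C_{ij}$ be the mean of $X_iX_j$ over the tasks answered by both workers. We run CTE with $\rho=1/2$ and with scalars in place of matrices:

- replace $\hat T_{ij}$ by $\hat C_{ij}$ and $D_q$ by $1$;
- drop test (b) and the constraint on column sums;
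- in Step 1, use the TE formula $V=(\hat C_{uv}\hat C_{uw}/\hat C_{vw})^{1/2}$, discarding the triple unless the ratio is positive.

Call the output $\hat\theta$.

**Theorem 4.** *Let $P\in\mathcal P_a$ be a one-coin model and let $\epsilon,\delta\in(0,1)$. The following holds with a universal constant $c$.*

*(i) If $t\ge c\ln(n/\delta)/(\alpha^2a^4\epsilon^2)$, then with probability at least $1-\delta$ we have $\|\hat\theta-\sigma\theta\|_\infty\le\epsilon$ for some $\sigma\in\{-1,1\}$.*

*(ii) Suppose also that $\sum_i\theta_i\ge b$ for some $b\in(0,1)$, and that $\epsilon\le b/(14g)$, where $g$ is the largest coalition size. With*
$$c\,\frac{n(1+\alpha g)}{\alpha^2a^2b^2}\ln\frac2\delta$$
*further tasks, one can choose a sign $\hat\sigma$ such that $\|\hat\sigma\hat\theta-\theta\|_\infty\le\epsilon$ with probability at least $1-2\delta$.*

**Relation with prior work.** Part (i) matches $T_1$, up to the same additive $\ln n$ as TE, even when every worker colludes. Part (ii) matches $T_2$ when $\alpha g$ is bounded. TE keeps some advantages for independent workers. It is faster, it needs no tuning, and its parameter $a$ need only bound the geometric mean of the second and third largest reliabilities.

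## 7 Prediction

Under collusion, the confusion tables do not determine how to aggregate the answers. A hundred copies of one worker should count once. A coalition may also reveal the truth through a parity of its answers, although each member is uninformative. We therefore compete with an arbitrary class of rules.

Let $\mathcal H$ be a class of maps $h:\{0,\dots,K\}^n\to[K]$ that is closed under permutations of the output labels. Assume that, for each $k$, the sets $h^{-1}(k)$ form a class of VC dimension at most $d$.

**Theorem 5.** *There are a universal constant $c$ and a procedure with the following property. If $P\in\mathcal P_a$, $\epsilon,\delta\in(0,1)$ and*
$$t\ge\rho^{-c}\,\frac{n+d+\ln(1/\delta)}{\alpha^3a^6\epsilon^2},$$
*then, from the workers' answers alone, it selects $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,*
$$\min_\sigma P\big(\hat h(X)\ne\sigma(G)\big)\le\min_{h\in\mathcal H}P\big(h(X)\ne G\big)+\epsilon.$$

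**Outline of proof.** Learning the full law of a coalition can take exponentially many tasks. However, the proof of Theorem 1 evaluates a rule $h$ using only the functions obtained by fixing some of its arguments. We fit a model to the empirical means of these functions, following the minimum distance method of Yatracos (1985). This procedure is not claimed to run in polynomial time.

For binary weighted majority votes, $d$ is of order $n$. So for fixed $\alpha,a,\rho,\epsilon,\delta$, order $n$ tasks suffice whatever the coalition sizes.

One can also approach the Bayes error of an oracle that knows $P$. If coalitions have size at most $g$, some Bayes rule has the form $\arg\max_k\sum_{B\in\Pi}w_{B,k}(x_B)$, with ties broken in a fixed order. Put $m=n(K+1)^{g+1}$. As the partition, weights and order vary, Sauer's lemma shows that the sets $h^{-1}(k)$ have at most $K!\,n^n(N+1)^m$ traces on $N$ points. Hence $d$ is at most of order $m\ln m$, which is $n\ln n$ for fixed $K$ and $g$.

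## 8 Conclusion

Independence between workers can be replaced by the counting condition (3) without changing the minimax rate, and the resulting problem has a streaming solution without EM for any number of labels. Three questions remain open: the optimal dependence on $K$ and $\rho$, the cost of fixing the sign when $\alpha g$ is large, and which classes admit an efficient version of Theorem 5. We have not optimized the running time of CTE or tested it on data.

# Appendices

## A Proofs of Theorem 1 and Proposition 1

**Proof of Lemma 2.** For (ii), we have $D_q=\sigma D_p\sigma^\top+O(\kappa)$ and $N_1^{-\top}=\sigma+O(\kappa)$. Hence
$$N_2=(D_q+O(\kappa))N_1^{-\top}D_p^{-1}=\sigma+O(\kappa).$$

For (i), summing over one index gives $N_rD_pN_s^\top=D_q+O(\kappa)$ for $r\ne s$. In particular, the $N_s$ are invertible. The matrix form of the identity behind TE gives
$$N_1D_pN_1^\top=(N_1D_pN_2^\top)(N_3D_pN_2^\top)^{-1}(N_3D_pN_1^\top)=D_q+O(\kappa).$$
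The diagonal entries show that $N_1=O(1)$.

The $m$-th slice of the hypothesis reads
$$N_1\operatorname{diag}(N_3(m,\cdot))D_pN_2^\top=q_me_me_m^\top+O(\kappa).$$
Multiplying on the right by $(N_1D_pN_2^\top)^{-1}N_1$ yields
$$N_1(k,l)\big(N_3(m,l)-\mathbf 1\{k=m\}\big)=O(\kappa)\qquad\text{for all }k,l,m.$$
Each column of $N_1$ sums to one, so it has an entry of at least $1/K$. Thus $N_3=\sigma+O(\kappa)$, where every column of $\sigma$ is a basis vector.

Summing the hypothesis over two indices gives $\sigma p=q+O(\kappa)$. So no row of $\sigma$ vanishes, and $\sigma$ is a permutation matrix. Part (ii) gives the claim for $N_1$ and $N_2$. ∎

**A restricted distance.** We prove a stronger form of Theorem 1, which is also needed for Theorem 5. Let $\mathcal F$ be a family of functions $\{0,\dots,K\}^n\to[0,1]$ containing the constant $1$. For a signed measure $\mu$ on the coordinates in $S\subseteq[n]$, define
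$$\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}\max_y\Big|\sum_x\mu(x)f(x,y)\Big|,$$
where $y$ ranges over the values of the coordinates outside $S$. If $\nu$ is a signed measure on a disjoint set of coordinates, then
$$\|\mu\|_{\mathcal F}\le|\mu|_1,\qquad\|\mu\otimes\nu\|_{\mathcal F}\le\|\mu\|_{\mathcal F}\,|\nu|_1.\tag{4}$$
Set
$$\Delta(P,Q)=\max_{A,z,S}\big\|P(Y_A=z,X_S\in\cdot)-Q(Y_A=z,X_S\in\cdot)\big\|_{\mathcal F},$$
where $1\le|A|\le3$, $z\in[K]^A$, and $S$ is disjoint from $A$ and possibly empty.

**Lemma 4.** *For $P,Q\in\mathcal P_a$, after renaming the values of $G$ in $Q$,*
$$\max_k\big\|P(G=k,X\in\cdot)-Q(G=k,X\in\cdot)\big\|_{\mathcal F}=O\big(\Delta(P,Q)/a^3\big).$$

*Proof.* Put $\kappa=\Delta(P,Q)/a^3$. We may assume that $\kappa$ is small, since the left side is at most one. Write $q$ and $M_i'$ for the parameters of $Q$. Taking $S=\emptyset$ shows that the pair and triple tables of the two models differ by $O(a^3\kappa)$.

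*A common triple.* We first find a triple separated by both coalition structures whose members satisfy $M_i^{-1}=O(1/a)$. By symmetry, assume that the integer $g$ in (3) is at least as large for $P$ as for $Q$. All blocks of both structures then have size at most $g$. Let $I$ be the set $I_a$ of $P$. If no two blocks cover $I$, Lemma 1 gives the triple.

Otherwise, (3) shows that both covering blocks are coalitions of $Q$. By (3) for $Q$, some worker $w$ outside these blocks has $\|(M_w')^{-1}\|\le1/a$. More than $g$ workers of $I$ lie outside the $P$-coalition of $w$. No single block covers them, so by König's theorem they contain a pair $u,v$ separated by both structures. Then $\{u,v,w\}$ is separated by both, and it remains to bound $M_w^{-1}$.

Let $N_u=M_u^{-1}M_u'$, $N_v=M_v^{-1}M_v'$ and $H=(M_w')^{-1}M_w$. Comparing the three pair tables gives
$$N_uD_qN_v^\top=D_p+O(\kappa),\qquad D_pH^\top=N_uD_q+O(\kappa)=N_vD_q+O(\kappa).$$
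Hence $N_v=N_u+O(\kappa)$. Taking the trace of the first relation shows that $N_u,N_v=O(1)$. The same relation then gives $N_u^{-1}=O(1)$. Therefore $H^{-1}=O(1)$, and $M_w^{-1}=H^{-1}(M_w')^{-1}=O(1/a)$.

*The grid.* Call the triple $u_1,u_2,u_3$. Merge the coalitions of $P$ into three rows $R_1,R_2,R_3$, and those of $Q$ into three columns $C_1,C_2,C_3$, so that $u_s\in R_s\cap C_s$. The cells are $S_{rs}=R_r\cap C_s$.

Let $P_k^S$ be the law of $X_S$ given $G=k$ under $P$, abbreviated to $P_k^{rs}$ for a cell. Use the same notation for $Q$. Write $\mu\approx\nu$ when $\|\mu-\nu\|_{\mathcal F}=O(\kappa)$.

Define the random variables $\phi_s^k=M_{u_s}^{-1}(k,Y_{u_s})$, which are $O(1/a)$. Comparing the triple tables gives $\big(\bigotimes_sM_{u_s}^{-1}M_{u_s}'\big)\Lambda_q=\Lambda_p+O(\kappa)$. By Lemma 2(i), after renaming the labels of $Q$,
$$q=p+O(\kappa),\qquad\mathbb E[\phi_s^k\mid G=l]=\mathbf 1\{k=l\}+O(\kappa)\ \text{ under both models}.\tag{5}$$

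Let $P[\phi;S]$ be the signed measure $\mathbb E_P[\phi\,\mathbf 1\{X_S\in\cdot\}]$. Suppose that $\phi$ is some $\phi_s^k$, or a product of two of them with distinct $s$, and that $S$ avoids the workers involved. The definition of $\Delta$ gives
$$P[\phi;S]\approx Q[\phi;S].\tag{6}$$
The rest of the proof uses only (5), (6) and the grid, so it is symmetric in the two models.

*Cells.* Given $r,s$, choose $s'\notin\{r,s\}$. Under both models, worker $u_{s'}$ is independent of the cell $S_{rs}$ given $G$. Hence
$$p_kP_k^{rs}\approx P[\phi_{s'}^k;S_{rs}]\approx Q[\phi_{s'}^k;S_{rs}]\approx p_kQ_k^{rs}.\tag{7}$$

*Rows.* Now let $\{r,s,s'\}=\{1,2,3\}$, fix $k$, and put
$$\nu_l=\mathbb E_Q\big[\phi_s^k\,\mathbf 1\{X_{S_{rs}}\in\cdot\}\mid G=l\big].$$
Both $u_s$ and $S_{rs}$ lie in column $s$, while $u_{s'}$ does not. Also, $u_s$, $u_{s'}$ and $S_{rs}$ lie in three different rows. So for every $m$,
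$$\sum_l\mathbb E_Q[\phi_{s'}^m\mid G=l]\,q_l\nu_l=Q[\phi_s^k\phi_{s'}^m;S_{rs}]\approx P[\phi_s^k\phi_{s'}^m;S_{rs}]\approx\mathbf 1\{m=k\}\,p_kP_k^{rs}.$$
The matrix of this linear system is $\mathrm{Id}+O(\kappa)$. Inverting it gives $q_l\nu_l\approx\mathbf 1\{l=k\}p_kP_k^{rs}$. Using (4) and the independence of the columns under $Q$,
$$p_kP_k^{R_r}\approx P[\phi_s^k;R_r]\approx Q[\phi_s^k;R_r]=\sum_lq_l\nu_l\otimes Q_l^{rr}\otimes Q_l^{rs'}\approx p_kP_k^{rs}\otimes Q_k^{rr}\otimes Q_k^{rs'}.$$
By (7), it follows that $P_k^{R_r}\approx P_k^{r1}\otimes P_k^{r2}\otimes P_k^{r3}$.

*The whole crowd.* The rows are independent under $P$ given $G$, so $P_k^{[n]}\approx\bigotimes_{r,s}P_k^{rs}$. Symmetrically, $Q_k^{[n]}\approx\bigotimes_{r,s}Q_k^{rs}$. Applying (7) to the nine cells gives $P_k^{[n]}\approx Q_k^{[n]}$. Since $q=p+O(\kappa)$, the lemma follows. ∎

**Proof of Theorem 1.** Let $\mathcal F$ contain all $[0,1]$-valued functions, so that $|\mu|_1\le2\|\mu\|_{\mathcal F}$. We have
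$$P(Y_A=z,X_S\in\cdot)=\alpha^{-|A|}P(X_A=z,X_S\in\cdot).$$
Hence $\Delta(P,Q)\le\alpha^{-3}\sum_x|P(X=x)-Q(X=x)|$, and Lemma 4 gives the bound. Finally, the law of $(G,Y)$ is that of $(G,X)$ given that all workers respond. ∎

**Proof of Proposition 1.** Let $P,Q$ be in the class and have the same law of $X$, hence of $Y$. Assume that $P$ has the larger $g$. No $2K-2$ blocks cover the workers whose matrices under $P$ have distinct columns. König's theorem gives $2K-1$ such workers $u_1,\dots,u_{2K-1}$ separated by both structures. Form a $(2K-1)\times(2K-1)$ grid as above, and use the same notation with $Y$ in place of $X$.

Take a set $A$ of $K-1$ indices and a label $k$. Assign to each $l\ne k$ its own worker $u_s$, $s\in A$. Choose a function of her answer with mean $1$ given $G=k$ and mean $0$ given $G=l$. The product $\phi_A^k$ of these functions satisfies $\mathbb E_P[\phi_A^k\mid G=l]=\mathbf 1\{k=l\}$. In particular, any $K-1$ of these workers have a joint confusion matrix of rank $K$.

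Kruskal's theorem states that a sum of $K$ rank-one three-way tensors has no other $K$-term decomposition, up to order and scaling, if the Kruskal ranks of its three factor matrices sum to at least $2K+2$. Here the Kruskal rank is the largest $j$ such that any $j$ columns are independent. Groups of $K-1$, $K-1$ and $1$ workers meet this condition. After renaming, $P$ and $Q$ therefore agree on the joint law of $G$ and these workers. So $\phi_A^k$ has the same conditional means under $Q$.

Let $S\subseteq(R_r\cup R_s)\cap(C_r\cup C_s)$. Since $2K-3\ge K-1$, we can choose $A$ avoiding $r$ and $s$. Then
$$p_kP_k^S=P[\phi_A^k;S]=Q[\phi_A^k;S]=p_kQ_k^S.$$
This applies to every cell. It also applies to $S_{rs}\cup\{u_s\}$ for $r\ne s$. Thus $u_s$ and $S_{rs}$, which are independent given $G$ under $P$, are also independent given $G$ under $Q$. Taking $A$ to avoid $r$, we obtain
$$p_kP_k^{R_r}=P[\phi_A^k;R_r]=Q[\phi_A^k;R_r]=p_k\bigotimes_sQ_k^{rs}.$$
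So $P_k^{[n]}$ is the product of the common cell laws. By symmetry, so is $Q_k^{[n]}$.

For sharpness, the laws on $(0,1)$ with exactly $K$ atoms are parametrized by an open subset of $\mathbb R^{2K-1}$. By invariance of domain, two of them share their first $2K-2$ moments. For each of the two, let $G$ select an atom. Let $2K-2$ coalitions of $g$ copies independently answer $1$ with that probability, and $2$ otherwise. The two models differ but have the same law of $Y$. ∎

## B Proof of Theorem 2

Under $P$, the truth is uniform, workers $1,2,3$ are independent with the matrix $M$ of (2), and all other workers guess independently and uniformly. The first two columns of $M$ can be written $m\pm v$, where $v=2a(e_1-e_2)$.

Define $\tau$ by $\tanh\tau=2K\epsilon$, so that $\tau\le1/(2K)$. Let $s_1=e^\tau$ and $s_2=-e^{-\tau}$. We obtain $Q$ by replacing the first two columns with $m+s_1v$ and $m+s_2v$, and the first two class probabilities with
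$$q_1=\frac{1-\tanh\tau}K,\qquad q_2=\frac{1+\tanh\tau}K.$$
The new matrix is $MN$, where the columns of $N$ sum to one and $\|N-\mathrm{Id}\|=e^\tau-1\le1/K$. Its entries are nonnegative, and $\|(MN)^{-1}\|\le1/a$. Thus $P,Q\in\mathcal P_a$, with $g=1$.

Under the weights $Kq_1/2$ and $Kq_2/2$, the values $s_1,s_2$ have first three moments $0$, $1$ and $2\sinh\tau$. So the pair tables of $P$ and $Q$ coincide, and their tables $T_{123}$ differ by
$$\frac{4\sinh\tau}K\,v^{\otimes3}.$$
This array has eight nonzero entries, each of absolute value $32a^3\sinh(\tau)/K$. Under $P$, every entry of $T_{123}$ is at least $(2K)^{-3}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence per task is at most
$$\alpha^3\,2^{16}Ka^6\sinh^2\tau\le2^{19}K^3\alpha^3a^6\epsilon^2.$$

The two vectors of class probabilities are at $\ell_1$ distance $4\epsilon$ under every renaming. So no output has error at most $\epsilon$ for both models. Any test between two laws at divergence $D$ errs with probability at least $e^{-D}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Here $D\le\ln(1/(4\delta))$, which proves the theorem. ∎

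## C Proof of Theorem 3

**Concentration.** By Chernoff's inequality, each set of at most three workers jointly answers at least $\alpha^3t/2$ tasks, except with probability $e^{-\alpha^3t/8}$. Apply Hoeffding's inequality conditionally on who responds, and take a union bound over sets and entries. For the stated $t$, with probability at least $1-\delta/2$,
$$|\hat T_A-T_A|_1\le a^3\kappa\qquad\text{for all }|A|\le3.\tag{8}$$

Let $\Pi$ and $g_0$ satisfy (3). No two coalitions cover $I_a$, so we can fix a separated triple $u,v,w\in I_a$. Put $\lambda=M_w^\top\xi$. For $k\ne l$, the vector $M_w(e_k-e_l)$ has an entry of absolute value at least $2a/K$. Hence $\lambda_k-\lambda_l$ has density at most $K/(4a)$. By a union bound, with probability at least $1/2$,
$$\min_{k\ne l}|\lambda_k-\lambda_l|\ge2a/K^3.\tag{9}$$
So with probability at least $1-\delta$, (8) holds and one of the vectors $\xi$ satisfies (9). We work on this event.

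For any candidate, write $N_i=W_iM_i$ for $i\in I$. The columns of $N_i$ sum to one. By (1) and (8), whenever the workers involved are separated,
$$\begin{aligned}\hat J_z^i&=J_zN_i^\top+O(a\kappa),\\ W_i\hat T_{ij}W_j^\top&=N_iD_pN_j^\top+O(\kappa),\\ (W_i\otimes W_j\otimes W_k)\hat T_{ijk}&=(N_i\otimes N_j\otimes N_k)\Lambda_p+O(\kappa).\end{aligned}\tag{10}$$
We choose $c_1$ first, then $c_2\ge c_1$, and finally $c_0$ large enough that $\kappa_2$ is small. We will also use that the smallest singular value of $M_z$ lies between $r_z/\sqrt K$ and $\sqrt K\,r_z$.

**A correct triangle.** Step 1 is the classical eigenvector method (Chang, 1996; Anandkumar et al., 2012). Consider the triple $(u,v,w)$ and the vector $\xi$ fixed above. By (1) and (8),
$$M_u^{-1}ZM_u=\big(\operatorname{diag}(\lambda)D_p+O(a\kappa)\big)\big(D_p+O(a\kappa)\big)^{-1}=\operatorname{diag}(\lambda)+E,$$
with $E=O(a\kappa)$. By (9), the Gershgorin discs of this real matrix are disjoint. Its eigenvalues are therefore real and simple, and of the form $\mu_k=\lambda_k+O(a\kappa)$.

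A unit eigenvector $x$ for $\mu_k$ satisfies $x_l=(Ex)_l/(\mu_k-\lambda_l)=O(\kappa)$ for $l\ne k$. Scaled to sum to one, it equals $e_k+O(\kappa)$. Multiplication by $M_u$ preserves sums, so after renaming the labels, $V=M_u(\mathrm{Id}+O(\kappa))$.

It follows that $\tilde W_uM_u=\mathrm{Id}+O(\kappa)$ and $q=p+O(\kappa)$. For $s=v,w$, we get $M_s^{-1}\hat T_{su}\tilde W_u^\top=D_p+O(\kappa)$. Thus the candidate survives Step 1, and
$$\tilde W_sM_s=\mathrm{Id}+O(\kappa),\qquad\tilde W_s=O(1/a)\qquad(s=u,v,w).\tag{11}$$

**This candidate is certified at level $g_0$.** Every coalition misses at least two of $u,v,w$. By (11), for $c_1$ large enough, $M_i^{-1}$ is feasible in Step 2 whenever $r_i\ge\rho^3a/20$. In particular, $I\supseteq I_a$.

Conversely, let $i\in I$. One of the two workers $s$ used in Step 2 is outside the coalition of $i$. So $N_iD_p(\tilde W_sM_s)^\top=D_q+O(\kappa_1)$, and Lemma 2(ii) gives $N_i=\mathrm{Id}+O(\kappa_1)$.

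By (10), for $c_2$ large enough, all separated pairs and triples of $I$ are good. Test (a) follows from (3), and test (b) follows from Lemma 3(i). For each $z$, more than $g_0$ workers of $I$ lie outside the coalition of $z$. All of them give $\hat J_z^i=J_z+O(\kappa_1)$, so test (d) holds.

For test (c), let $z\notin I$, so that $r_z<\rho^3a/20$. Some unit vector $x$ then satisfies
$$\|J_z^\top x\|_2\le\sqrt K\,r_z\le\rho^2a/20.$$
For $i,j\in I$ outside the coalition of $z$, (10) gives
$$\big\|x^\top[\hat J_z^i\ \hat J_z^j]\big\|_2\le2\sqrt2\,\rho^2a/20+O(a\kappa)\le\rho^2a/5.$$
There are more than $g_0$ such workers, and they meet at least two coalitions. Their separated pairs therefore form a connected graph, and test (c) holds.

**The selected candidate meets three coalitions.** From now on, $I$, $q$ and $W_i$ refer to the selected candidate. Its level $g$ is at least $g_0$, so every coalition has size at most $g$.

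Suppose that two coalitions cover $I$. By (3), some $z\in I_a$ lies outside both. The component given by test (c) for $z$ cannot fit in one coalition, so it has a separated edge $\{i,j\}$.

Let $x$ be a unit left singular vector for the $K$-th singular value of $[\hat J_z^i\ \hat J_z^j]$, and put $y=J_z^\top x$. Since $z\in I_a$,
$$\|y\|_2^2\ge\rho^2a^2/K\ge\rho^3a^2.$$
By (10), both $\|N_iy\|_2$ and $\|N_jy\|_2$ are at most $\rho^2a/4$. The pair is good, so $H=N_iD_pN_j^\top=D_q+O(\kappa_2)$ has an inverse of spectral norm at most $4/\rho$. Since $D_p^{-1}=N_j^\top H^{-1}N_i$,
$$\|y\|_2^2\le y^\top D_p^{-1}y=(N_jy)^\top H^{-1}(N_iy)\le\rho^3a^2/4.$$
This is a contradiction.

**Estimation error.** By test (b) and Lemma 3(ii), some good triple is separated. By (10) and Lemma 2(i), there is a permutation matrix $\sigma$ such that $q=\sigma p+O(\kappa_2)$ and
$$N_i=\sigma+O(\kappa_2)\tag{12}$$
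for the workers of this triple.

Let $\Pi'$ be the partition of $I$ into the components of test (a). Two coalitions do not cover $I$. By test (a), neither does a block of $\Pi'$ together with any set of size at most $g$.

Lemma 1 therefore joins any two workers of $I$ by a path of at most three pairs, each separated by both $\Pi$ and $\Pi'$. Such pairs are good. At most three applications of Lemma 2(ii) extend (12) to every $i\in I$.

Finally, for each $z$, one of the more than $g$ workers in test (d) lies outside the coalition of $z$. By (10) and (12),
$$\hat J_z=J_z\sigma^\top+O(\kappa_2).$$
For $c_0$ large enough, this gives $\operatorname{err}(\hat J)\le\epsilon$. ∎

## D Proof of Theorem 4

**Estimation up to sign.** Let $C_{ij}=\mathbb E[Y_iY_j]$, which equals $\theta_i\theta_j$ for separated pairs. The concentration argument of Appendix C gives $\max_{i\ne j}|\hat C_{ij}-C_{ij}|\le a^2\kappa$ with probability at least $1-\delta$.

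Read that appendix with $M_i=J_i=\theta_i$, $D_p=D_q=1$ and $\sigma\in\{-1,1\}$. The first two relations in (10) still hold, since they involve at most two decoders. The scalar form of Lemma 2(ii) is immediate. Triple tables were used in only two places.

The first is (11). For a separated triple in $I_a$, the three correlations have relative error at most $\kappa$. Hence $V=|\theta_u|(1+O(\kappa))$, and (11) follows after replacing $\theta$ by $-\theta$ if necessary.

The second is to establish (12) for one worker. Use instead the triple $\{i,j,k\}$ given by Lemma 1. Its three pairs are good and separated, so
$$N_i^2=\frac{(N_iN_j)(N_iN_k)}{N_jN_k}=1+O(\kappa_2).$$
The rest of the proof is unchanged. For $c_0$ large enough, it gives
$$\|\hat\theta-\sigma\theta\|_\infty\le\epsilon,\qquad|N_u-\sigma|\le\epsilon,\qquad|W_u(\hat C_{uj}-C_{uj})|\le\epsilon\tag{13}$$
for all $u\in I$ and $j\ne u$.

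**Sign estimation.** Condition on the first sample and assume (13). Fix $u\in I$, let $\beta=\sum_i\theta_i$, and define
$$F=\{j\ne u:|W_u\hat C_{uj}-\hat\theta_j|\le3\epsilon\}.$$
By (13), $F$ contains every worker outside the coalition of $u$. On a fresh task, compute
$$L=\frac{W_uX_u}{\alpha^2}\sum_{j\in F}X_j+\sum_{j\notin F}\hat\theta_j.$$
Each $j$ outside the coalition of $u$ contributes exactly $N_u\theta_j$ to $\mathbb EL$. By (13), each $j$ inside it contributes $N_u\theta_j$ up to an error of $6\epsilon$. Therefore
$$\sigma\,\mathbb EL\ge(1-\epsilon)\beta-6g\epsilon\ge\beta/2.$$

We have $|\sum_{j\in F}\theta_j|\le\beta+g$, and at most $ng$ ordered pairs are not separated. Since $X_u^2$ is independent of the other answers,
$$\operatorname{Var}L\le\frac{W_u^2}{\alpha^2}\Big(n+\alpha\big((\beta+g)^2+2ng\big)\Big).$$
Using $W_u=O(1/a)$, $g\le n$ and $\beta\ge b$, we obtain
$$\frac{\operatorname{Var}L}{(\mathbb EL)^2}=O\Big(\frac{n(1+\alpha g)}{\alpha^2a^2b^2}\Big).$$

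Split the fresh tasks into $\lceil8\ln(2/\delta)\rceil$ equal batches. By Chebyshev's inequality, each batch mean of $L$ has sign $\sigma$ with probability at least $3/4$. By Hoeffding's inequality, the majority sign $\hat\sigma$ equals $\sigma$ with probability at least $1-\delta$. ∎

## E Proof of Theorem 5

Let $\mathcal F$ consist of the constant $1$ and the functions $\mathbf 1\{h=k\}$, for $h\in\mathcal H$ and $k\in[K]$. Estimate $P(Y_A=z,X_S\in\cdot)$ by empirical frequencies over the tasks answered by all of $A$. Write $\Delta(\hat P,Q)$ for the distance computed with these estimates.

Given which tasks are answered by all of $A$, these tasks provide independent copies of $(Y_A,X_S)$. With probability at least $1-\delta/2$, there are at least $\alpha^3t/2$ of them for every $A$.

For fixed $A,z,S,y,k$, the events $\{Y_A=z,\ h(X_S,y)=k\}$, $h\in\mathcal H$, form a class of VC dimension at most $d$. For such a class and $N$ samples, the largest deviation of the empirical frequencies is at most a constant times $\sqrt{(d+\ln(2/\gamma))/N}$, with probability at least $1-\gamma$ (Devroye and Lugosi, 2001, Chapters 2–4). The same holds for the single event $\{Y_A=z\}$.

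There are at most $K(K+2)^{2n}$ choices of $A,z,S,y,k$. A union bound gives, with probability at least $1-\delta$,
$$\Delta(\hat P,P)=O\left(\sqrt{\frac{n+d+\ln(1/\delta)}{\alpha^3t}}\right).$$

Let $Q$ minimize $\Delta(\hat P,\cdot)$ over the compact set $\mathcal P_a$. Then $\Delta(P,Q)\le2\Delta(\hat P,P)$. By Lemma 4 and the assumption on $t$, there is a single permutation $\sigma$ such that
$$\big|Q(h(X)\ne G)-P(h(X)\ne\sigma(G))\big|\le\epsilon/2\qquad\text{for all }h\in\mathcal H.$$
Let $\hat h$ minimize $Q(h(X)\ne G)$ over $\mathcal H$. Then
$$P\big(\hat h(X)\ne\sigma(G)\big)\le\min_{h\in\mathcal H}P\big(h(X)\ne\sigma(G)\big)+\epsilon.$$
Since $\mathcal H$ is closed under permutations of the labels, the minimum on the right equals $\min_{h\in\mathcal H}P(h(X)\ne G)$. ∎
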